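# How Much State Do Bidirectional Linear Recurrences with Invertible Gates Need for Least Squares?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention and related recurrent layers are candidates for high-precision numerical computing. Recent work shows that a state of size $\Theta(D^2)$ is necessary and sufficient to compute a least squares gradient with $D$ features in one pass. We show that these architectures can need a state that also grows with the number of examples $N$.

We consider stacks of forward and backward linear recurrences of any depth, with invertible gates and piecewise smooth token maps. For every quadratic map, we determine the state size needed for exact computation, up to an additive term equal to the output dimension. When features and labels are separate tokens, beyond the reach of any short convolution, the gradient requires forward and backward state sizes with $m_f/D+m_b\ge N$. Up to an additive $O(D^2)$, the optimal state is then $ND$ for causal models and $N$ for bidirectional ones.

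For independent Gaussian features and labels and noisy initial states, we prove a finite-precision version with a sharp leading constant. We also show that linear attention without MLPs or normalization needs state size $ND$, at any depth, to square an $N\times D$ input exactly.

## 1. Introduction

Sequence models are increasingly asked to carry out numerical algorithms, and least squares is a standard test of whether they can. Anonymous (2024) find that trained Transformers stall far above machine precision on this task. Two of their theorems are our starting point. One layer of linear attention cannot square its input (their Theorem B.1). A single-pass algorithm for the least squares gradient needs state size $\Omega(D^2)$ (their Theorem C.1), which their gated convolution attains.

The second bound cannot be improved for general algorithms. In this work, we ask how far both results can be strengthened for linear attention and its gated relatives. We allow any depth and layers that scan in either direction, so a model may sweep over the data many times.

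**Extending the squaring barrier to every depth.** Linear attention without MLPs or normalization can square exactly if it has positional biases, but only with a state as large as its input. State size $ND$ is necessary at every depth, and $2ND$ suffices with two layers (Section 3).

**Characterizing the state size of quadratic maps.** We next allow piecewise smooth token maps, invertible input-dependent gates, and short convolutions. For any quadratic map, a linear-algebraic condition determines the forward and backward state sizes that permit exact computation, up to the output dimension. Three layers without gating attain this optimum. On the interleaved prompts of Garg et al. (2022), causal models without short convolutions need state size $ND$ for the gradient, in place of $\Theta(D^2)$. Backward layers lower this to about $N$, and no further (Section 4).

**Pricing finite precision.** A small gate can approximately erase a state, so approximation needs a separate analysis. For independent Gaussian data in the same format, we show that error $\epsilon$ costs $D\log(1/\epsilon)$ per example in the forward layers, or $\log(1/\epsilon)$ per example in the backward layers, or a mixture. The cost can be paid in the dynamic range of the state or in contraction by the gates. The leading constant is sharp (Section 5).

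The closest earlier argument is due to MacKay et al. (2018): a reversible causal network that repeats each token one step later must memorize its input. Our least squares models give only one answer, and later sweeps can use what earlier sweeps found. The main step is to show that the costs of pairing each feature vector with its label still add up over the examples.

## 2. Background

This section defines the models and prompts. Appendix A discusses related work. Logarithms are natural unless marked otherwise.

### 2.1. Sequence model architectures

The input is $u=(u_1,\dots,u_T)\in V=\bigoplus_t V_t$, where $V_t=\mathbb R^{d_t}$. Constant tokens have $d_t=0$. States live on the *cuts* $0,\dots,T$, where cut $t$ follows token $t$.

**Linear recurrences.** Set $z^0_t=u_t$. At position $t$, layer $\ell\in\{1,\dots,L\}$ sees a window $\omega$, consisting of the vectors $z^{\ell-1}_j$ with $t-r_\ell^-\le j\le t+r_\ell^+$ and $1\le j\le T$. The layer is either forward or backward:

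$$
\begin{aligned}
\text{forward:}&\quad s^\ell_t=G^\ell_t(\omega)\,s^\ell_{t-1}+\phi^\ell_t(\omega),\\
\text{backward:}&\quad s^\ell_{t-1}=G^\ell_t(\omega)\,s^\ell_t+\phi^\ell_t(\omega).
\end{aligned}
\tag{1}
$$

It emits $z^\ell_t=\psi^\ell_t(\omega,s^\ell_{t-1},s^\ell_t)$. The model's output is $z^L_T$. Initial states are zero unless stated otherwise.

Throughout, **every gate matrix $G^\ell_t(\omega)$ is invertible**. The maps $G,\phi,\psi$ are measurable and may depend arbitrarily on the position. Depth and hidden width are unrestricted. A model is *piecewise smooth* if these maps are finite compositions of ReLUs and $C^2$ maps on open domains.

This class contains linear attention with any feature map and normalization (Katharopoulos et al., 2020), gated linear attention (Yang et al., 2024), and Mamba (Gu & Dao, 2023). MLPs are part of $\psi$. A non-causal linear attention layer is a forward layer followed by a backward one.

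**State size and reach.** Let $f_t\in\mathbb R^{m_f}$ collect all forward states at cut $t$, and let $b_t\in\mathbb R^{m_b}$ collect all backward states. Write $\sigma_t=(f_t,b_t)$. The *state size* is $m_f+m_b$. The initial states are $f_0,b_T$, and the final states are $f_T,b_0$.

Windows model short convolutions and sliding-window attention. Put $r^\pm=\sum_\ell r^\pm_\ell$, and call $r=r^-+r^+$ the *reach*. A model is *causal* if $m_b=r^+=0$.

### 2.2. Least squares and in-context learning

Let $X\in\mathbb R^{N\times D}$ have rows $x_i$, and let $y\in\mathbb R^N$. We study three targets:

- the *gradient* $\nabla\mathcal L(w)=\sum_i x_i(x_i^\top w-y_i)$, with $w$ supplied in a final token;
- the *normal equations* $(X^\top X,X^\top y)$, which have $D(D+3)/2$ distinct entries;
- the *solution* $(X^\top X)^{-1}X^\top y$, where it is defined.

A *paired* prompt has one token $(x_i,y_i)$ per example. An *interleaved* prompt is $x_1,y_1,\dots,x_N,y_N$, with $g\ge0$ constant tokens between each $x_i$ and $y_i$. The usual in-context format has gap $g=0$. A *scalar* prompt lists the $D+1$ entries of each $(x_i,y_i)$ in turn, one per token.

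In all three formats, an unrestricted single-pass algorithm needs only $O(D^2)$ numbers. It buffers the current example and accumulates the normal equations.

## 3. Linear attention needs a large state to square a token

We begin with $\mathrm{Square}(u)=u\odot u$ on $\mathbb R^{N\times D}$, which a gated convolution computes in one layer.

A *pure linear attention model* has an affine embedding, residual layers of multi-head linear attention, and an affine readout at every position. A head outputs $S_t^\top q_t$. Here $S_t=\sum_{j\le t}k_jv_j^\top$ for a causal head and $S_t=\sum_{j\le N}k_jv_j^\top$ for a non-causal head. All projections are affine, with arbitrary position-dependent biases. In this section, the state size is the total number of entries of the matrices $S_t$ over all heads and layers.

**Theorem 3.1.** *A pure linear attention model of any depth that computes* Square *on a nonempty open subset of $\mathbb R^{N\times D}$ has state size at least $ND$. Two layers with state size $2ND$ compute it everywhere, with either type of head.*

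Once the matrices $S_t$ are fixed, the output is affine in the current token. An affine map agrees with squaring at only finitely many points. The state therefore identifies the token up to finitely many choices, and we can undo the update and repeat. Appendix B gives the proof.

## 4. Exact least squares can need a state linear in $N$

A gated MLP removes the obstruction of Section 3. We now turn to an obstruction that token-wise maps cannot remove, because the factors to be multiplied lie in different tokens.

### 4.1. The state size of a quadratic map

For nonzero $\xi\in V$, let $\mathrm{first}(\xi)$ and $\mathrm{last}(\xi)$ be the first and last positions at which $\xi$ is nonzero.

**Definition 4.1.** Let $H:V\times V\to\mathbb R^k$ be bilinear. A pair $(p,q)$ is *$r$-admissible* for $H$ if there are subspaces $K,K'\subseteq V$, of codimension at most $p$ and $q$ respectively, such that

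$$
H(\xi,\eta)=0\quad\text{for all nonzero }\xi\in K,\ \eta\in K'\text{ with }\mathrm{first}(\eta)-\mathrm{last}(\xi)>r.
$$

Intuitively, $K$ contains the input changes that leave no trace in the final forward state. The space $K'$ plays the same role for the final backward state.

**Theorem 4.2.**

1. *Suppose a piecewise smooth model of reach $r$ computes a $C^2$ map $F$ on a nonempty open set. Then $(m_f,m_b)$ is $r$-admissible for the Hessian of $F$ at some point of that set.*
2. *Suppose $F:V\to\mathbb R^k$ is a polynomial map of degree at most two, and $(p,q)$ is $r$-admissible for its Hessian. Then a three-layer model of reach $r$ computes $F$ everywhere with $m_f=p+k$ and $m_b=q$. Its gates are identities and its token maps have degree at most two. It is causal if $q=0$.*

Thus, for a quadratic map, depth and gating can save at most $k$ state coordinates over the three-layer construction.

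### 4.2. The prompt format determines the state size

**Theorem 4.3.** *Consider piecewise smooth models of any depth that are exact on a nonempty open set of prompts.*

1. *On interleaved prompts with $r\le g$, computing the normal equations, or the gradient at any fixed $w$, requires*
$$\frac{m_f}{D}+m_b\ge N.\tag{2}$$
*Computing the solution requires $m_f/D+m_b\ge N-(D+1)/2$.*
2. *On interleaved prompts, for every $n\in\{0,\dots,N\}$, all three targets can be computed with $r=0$, $m_f=nD+D(D+3)/2$ and $m_b=N-n$. With reach $g+1$, or on paired prompts, a causal model of state size $D(D+3)/2$ suffices.*
3. *On scalar prompts with $r=0$, computing the normal equations requires $m_f+m_b\ge ND$. A causal model of state size $ND+D(D+3)/2$ suffices.*

The optimal state sizes are therefore as follows.

| Prompt | Target | Causal | Bidirectional |
|---|---|---|---|
| Paired | all three | $O(D^2)$ | $O(D^2)$ |
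| Interleaved, $r>g$ | all three | $O(D^2)$ | $O(D^2)$ |
| Interleaved, $r\le g$ | all three | $ND\pm O(D^2)$ | $N\pm O(D^2)$ |
| Scalar, $r=0$ | normal equations | $ND+O(D^2)$ | $ND+O(D^2)$ |

The open set is arbitrary, so the lower bounds hold near perfectly conditioned systems. The threshold in the reach is exact: on the usual interleaved prompt, one convolution of length two removes the dependence on $N$. Appendix C proves both theorems.

## 5. Trading precision for memory and forgetting

A gate close to zero almost clears a register for reuse. A real register can also hold many approximate numbers at different scales. A finite-precision bound has to account for both possibilities.

### 5.1. A two-sided lower bound

**Setup.** Use interleaved prompts in which all entries of $X$ and $y$ are independent standard Gaussians. Fix $w$. Draw the coordinates of the initial states independently from $\mathcal N(0,\delta^2)$, independently of the data, with $\delta>0$. Define the error by

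$$
\epsilon^2=\frac{\mathbb E\,\|z^L_T-\nabla\mathcal L(w)\|^2}{ND}.
$$

At $w=0$, this is the relative mean squared error. Let $R_j^2$ be the second moment of the $j$-th coordinate of $f_T$. The *forward cost* is

$$
C_f=\underbrace{\sum_{j=1}^{m_f}\log\frac{R_j}{\delta}}_{\text{memory}}
+\underbrace{\sum_{\ell\text{ forward}}\ \sum_{t=1}^T\mathbb E\log\frac1{|\det G^\ell_t|}}_{\text{forgetting}}.
$$

The *backward cost* $C_b$ is defined in the same way from $b_0$ and the backward gates. We assume that all these expectations are finite.

**Theorem 5.1.** *In this setup, every model with $r\le g$, of any depth and with arbitrary measurable token maps, satisfies*

$$
\frac{C_f}{D}+C_b\ \ge\ N\log\frac1\epsilon.\tag{3}
$$

*Suppose instead that the state coordinates are integers modulo $2^B$, with identity gates and zero initial states. Then, for the same data and $r\le g$,*

$$
\Big(\frac{m_f}{D}+m_b\Big)B\ \ge\ N\log_2\frac1\epsilon.\tag{4}
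$$

For example, take $\epsilon=10^{-7}$. Causal linear attention with integer accumulators and no windows needs more than $23ND$ bits of state, whatever its depth and MLPs.

The proof shows that the full state at a cut makes the two sides of the prompt conditionally independent. The squared error is then at least a sum over examples of the uncertainty about $x_i$ times the uncertainty about $y_i$. Reducing the first factor is charged to the forward layers, and reducing the second to the backward layers.

**Corollary 5.2.** *In the setup of (3), let $0<\epsilon\le1$. Suppose a model with $r\le g$ outputs $\hat w$ with $\mathbb E\|\hat w\|^2\le N$ and $\mathbb E\|X^\top(X\hat w-y)\|^2\le\epsilon^2ND$. Then*

$$
C_f/D+C_b\ \ge\ (N-D)\log(1/\epsilon)-2D\log(N+1)-\tfrac12.
$$

### 5.2. Constructions that attain the bound

**Theorem 5.3.** *Let $\epsilon\in(0,1)$, $\theta\in[\epsilon,1]$, $n\in\{0,\dots,N\}$ and $\delta=\epsilon/\sqrt2$. There is a three-layer model of reach zero whose error is at most $\epsilon\sqrt{1+1/N}$ for every $\|w\|\le1$, and for which*

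$$
\frac{C_f}{D}+C_b\ \le\ N\log\frac1\epsilon+(D+3)\log\frac{\sqrt2\,(N+1)}{\epsilon}.
$$

*Its forward forgetting is $nD\log(1/\theta)$ and its backward forgetting is $(N-n)\log(1/\theta)$.*

Hence (3) is tight up to an additive $O(D\log(2N/\epsilon))$. The parameter $n$ moves the cost between the two directions, and $\theta$ moves it between memory and forgetting. Appendix D contains the proofs for this section.

## 6. Conclusion

For linear recurrences with invertible gates, the state needed for least squares can exceed its streaming complexity by an unbounded factor. Depth does not close this gap. A short convolution or a paired prompt does.

The results have three limits. They use real or modular arithmetic, and do not model floating-point rounding, which can itself erase information. The hard prompts include inconsistent systems, so the bounds do not cover a promise that $y=Xw^*$ exactly. Finally, the constructions use position-dependent maps, and we make no claim that training finds them.

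## A. Extended background

**State size for least squares.** The quadratic bound of Anonymous (2024) also appears in Liu et al. (2025), who propose linear attention alongside gated convolutions for high precision. Alvarez (2026) shows that exact single-pass ridge regression with scalar labels needs a continuous state of dimension exactly $D(D+3)/2$. These bounds do not grow with $N$.

**Lower bounds for recurrent models.** Arora et al. (2024) bound the state needed for recall by communication across a cut. Zubić et al. (2026) obtain depth-dependent bounds for function composition from multi-round communication. Both arguments also apply to singular gates. With singular gates, our tasks need only $O(D^2)$ state, so those arguments cannot give (2).

**Reversibility.** The rewinding argument of MacKay et al. (2018) underlies Lemma B.1 and Theorem 3.1. Building on Maclaurin et al. (2015), they also measure forgetting by summed logarithms of gates. Nayak (1999) bounds the size of quantum automata through the entropy they accumulate. Charging for erasure goes back to Landauer (1961). To our knowledge, the characterization in Theorem 4.2 and the two-sided bounds (2)–(4) are new.

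**Hessians, completions and information.** Abelson (1980) bounds real-valued communication by the rank of a mixed Hessian. Theorem 4.2 finds one pair of subspaces that works at every cut simultaneously. For scalar outputs, admissibility is a low-rank completion problem for a triangular matrix (Woerdeman, 1989). The gap between completion rank and rank across one cut is known for semiseparable matrices (Vandebril et al., 2005), which Dao & Gu (2024) connect to state space models.

Lemma D.1 is an analogue of the rectangle property of communication protocols. The opposite chain rules in Lemma D.3 follow direct-sum arguments in information complexity (Bar-Yossef et al., 2004; Barak et al., 2010).

## B. Rewinding and squaring

### B.1. The state at one cut determines the run

A *run* is an assignment of inputs, states and hidden vectors that obeys the layer equations, with arbitrary initial states.

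**Lemma B.1.** *For each input, cut $c$ and vector $\sigma$, there is exactly one run with $\sigma_c=\sigma$. Moreover:*

1. *For any $c'\ge c$, the states at cuts $\ge c$, and the gates and hidden vectors at positions $>c$, are functions of $\sigma_{c'}$ and $(u_t)_{t>c-r^-}$.*
2. *For any $c'\le c$, the states at cuts $\le c$, and the gates and hidden vectors at positions $\le c$, are functions of $\sigma_{c'}$ and $(u_t)_{t\le c+r^+}$.*

*These functions are built from the layer maps, arithmetic, and inversion of gates.*

*Proof.* Once a layer's window at $t$ is known, (1) links $s^\ell_{t-1}$ and $s^\ell_t$ by a known invertible affine map. Existence and uniqueness follow layer by layer.

For part 1, put $\rho_\ell=\sum_{j>\ell}r^-_j$. We show by induction that $z^\ell_t$ is determined for $t>c-\rho_\ell$. This holds for $\ell=0$, since $\rho_0=r^-$. If it holds for $\ell-1$, the windows of layer $\ell$ are known at all positions $t>c-\rho_\ell$. Starting from $s^\ell_{c'}$, we recover that layer's states at all cuts $\ge c-\rho_\ell$, and hence $z^\ell_t$ for $t>c-\rho_\ell$. Part 2 is the mirror image. ∎

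### B.2. Proof of Theorem 3.1

**Lower bound.** The model is polynomial, so exactness on an open set implies exactness everywhere. Let $\mathbf S_t\in\mathbb R^m$ collect the matrices $S_t$ of all heads. Given $t$ and $\mathbf S_t$, every hidden vector at position $t$ is a known affine function of $u_t$. This has two consequences.

First, $u_t\odot u_t=Mu_t+a$, where $M$ and $a$ depend only on $(t,\mathbf S_t)$. This system has at most $2^D$ solutions. Indeed, each equation replaces the square of a coordinate by terms of lower degree. The polynomial functions on the solution set are therefore spanned by the $2^D$ square-free monomials.

Second, $(\mathbf S_t,u_t)$ determines all keys and values at $t$. For $t\ge2$, it therefore determines $\mathbf S_{t-1}$: subtract $k_tv_t^\top$ in each causal head, and leave the other heads unchanged.

Working backward from $t=N$, every fiber of the polynomial map $u\mapsto\mathbf S_N$ has at most $2^{ND}$ points. If $m<ND$, the constant rank theorem at a point of maximal rank gives a fiber of positive dimension. Hence $m\ge ND$.

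**Upper bound.** In each of two layers, use one scalar head for every $(j,c)\in[N]\times[D]$. Its key is $\mathbf 1[t=j]$ and its value is $u_{tc}$, so its state is $u_{jc}$ for $t\ge j$.

In the first layer, the query is $\mathbf 1[t=j]$, and the head writes $\mathbf 1[t=j]u_{jc}$ to a fresh channel. In the second layer, that channel is the query. The head adds $\mathbf 1[t=j]u_{jc}^2$ to output channel $c$. Summing over $j$ gives $u_{tc}^2$. ∎

## C. Missing details from Section 4

### C.1. Admissibility is necessary

**Removing ReLUs.** Treat the ReLU evaluations, at all positions, in computation order. If a pre-activation vanishes on the current open set, replace that ReLU by zero. Otherwise, shrink the set until the pre-activation has a fixed sign, and replace the ReLU by zero or the identity accordingly.

This gives a $C^2$ model with the same runs on a nonempty open set of inputs. Fix an input in that set. By continuity, the gates remain invertible on all nearby runs. Lemma B.1 therefore holds locally, with $C^2$ functions.

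**Choosing the subspaces.** With zero initial states, view the states as functions of the input. At the chosen input, put

$$
K=\ker df_T,\qquad K'=\ker db_0.
$$

These have codimension at most $m_f$ and $m_b$. Take nonzero $\xi\in K$ and $\eta\in K'$ with $\mathrm{first}(\eta)>a+r$, where $a=\mathrm{last}(\xi)$. Set $c=a+r^-$, and note that $c<T$.

**First derivatives.** Since $b_T$ is constant, $d\sigma_T(\xi)=0$. By Lemma B.1, $\sigma_c$ is a function of $\sigma_T$ and $u_{>a}$, and $\xi$ does not change $u_{>a}$. Likewise $d\sigma_0(\eta)=0$, and $\sigma_c$ is a function of $\sigma_0$ and $u_{\le a+r}$, which $\eta$ does not change. Thus

$$
d\sigma_c(\xi)=d\sigma_c(\eta)=0.\tag{5}
$$

**Second derivatives.** For any $C^2$ function $\Phi(\sigma,u)$, the chain rule and (5) give

$$
d^2\big[\Phi(\sigma_c(u),u)\big](\xi,\eta)
=\partial_\sigma\Phi\cdot d^2\sigma_c(\xi,\eta)+\partial_u^2\Phi(\xi,\eta).\tag{6}
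$$

First let $\Phi(\sigma,u)=(f_0,b_T)$ be the initial states of the run with $\sigma_c=\sigma$. The left side of (6) is zero, because the actual initial states are constant.

At fixed $\sigma$, the component $f_0$ depends only on $u_{\le a+r}$, and $b_T$ depends only on $u_{>a}$. Hence $\partial_u^2\Phi(\xi,\eta)=0$. The matrix $\partial_\sigma\Phi$ is invertible, because running the model gives a $C^2$ local inverse of $\Phi(\cdot,u)$. We conclude that $d^2\sigma_c(\xi,\eta)=0$.

Now let $\Phi(\sigma,u)$ be the output of the same run. At fixed $\sigma$, it depends only on $u_{>a}$. Both terms on the right of (6) vanish, so $d^2F(\xi,\eta)=0$. This proves Theorem 4.2(1). ∎

### C.2. Admissibility is sufficient

View the Hessian $H$ as a linear map on $V\otimes V$, and put

$$
U=\bigoplus_{t-s>r}V_s\otimes V_t.
$$

We first show that $H$ vanishes on $U\cap(K\otimes K')$.

Choose an echelon basis $(\xi^\alpha)$ of $K$, so that the basis vectors with last position $s$ have linearly independent components in $V_s$. Choose a basis $(\eta^\beta)$ of $K'$ with the same property for first positions. Let $\sum c_{\alpha\beta}\,\xi^\alpha\otimes\eta^\beta$ be a nonzero element of $U$. Among the terms with nonzero coefficient, choose one that minimizes $t-s$, where $s=\mathrm{last}(\xi^\alpha)$ and $t=\mathrm{first}(\eta^\beta)$.

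A term contributes to $V_s\otimes V_t$ only if its first factor has last position at least $s$ and its second factor has first position at most $t$. By minimality, both must be equalities. These contributions are linearly independent, so the component in $V_s\otimes V_t$ is nonzero. Therefore $t-s>r$. By minimality again, every term satisfies the separation condition of Definition 4.1, and $H$ annihilates it.

It follows that there is a bilinear map $\tilde H$ that equals $H$ on $U$ and vanishes on $K\otimes K'$. Choose linear maps $P:V\to\mathbb R^p$ and $P':V\to\mathbb R^q$ with kernels $K$ and $K'$. Let $\pi$ be a projection onto $K$. Then

$$
\tilde H(\xi,\eta)=\tilde H(\xi-\pi\xi,\eta)+\tilde H(\pi\xi,\eta)=A_1(P\xi,\eta)+A_2(\xi,P'\eta)
$$

for some bilinear maps $A_1,A_2$. Consequently,

$$
\sum_{s<t}\tilde H(u_s,u_t)=\sum_t\Big[A_1\Big(\sum_{s<t}Pu_s,\ u_t\Big)+A_2\Big(u_t,\ \sum_{s>t}P'u_s\Big)\Big].\tag{7}
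$$

The part of $F$ that couples positions $s<t$ is $H(u_s,u_t)$. Hence every monomial in the difference between $F$ and (7) involves only tokens within distance $r$ of each other.

A forward layer accumulates $Pu_s$, and a backward layer accumulates $P'u_s$. Both pass their inputs and partial sums upward. A final forward layer with $k$ state coordinates looks back $r$ positions. At position $t$, it adds the $t$-th term of (7) and the remaining monomials that end at $t$. The constant term is added at $t=1$. Its final state is $F(u)$, which proves Theorem 4.2(2). ∎

### C.3. Proof of Theorem 4.3

For the lower bounds, take $K,K'$ from Theorem 4.2(1).

**Part 1.** Let $K_X\subseteq K$ consist of the vectors that change only features. Let $K'_y\subseteq K'$ consist of those that change only labels. Then

$$
\dim K_X\ge ND-m_f,\qquad \dim K'_y\ge N-m_b.
$$

Let $I$ be the set of $i$ for which some vector of $K_X$ has its last position at $x_i$. Let $J$ be the set of $i$ for which some vector of $K'_y$ has its first position at $y_i$. Echelon bases show that $\dim K_X\le D|I|$ and $\dim K'_y=|J|$.

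Suppose $i\in I\cap J$, with witnesses $\xi$ and $\eta$, whose components we index by example. Their positions are separated by $g+1>r$. However, the Hessian of $X^\top y$ takes the value

$$
\sum_j\xi_j\eta_j=\xi_i\eta_i\ne0,
$$

and the Hessian of the gradient takes the opposite value. This contradicts admissibility. So $I$ and $J$ are disjoint, and

$$
(N-m_f/D)+(N-m_b)\le|I|+|J|\le N,
$$

which is (2).

For the solution, also require vectors of $K_X$ to satisfy $d[X^\top X](\xi)=0$. This imposes at most $D(D+1)/2$ linear conditions. The Hessian on $(\xi,\eta)$ is then $(X^\top X)^{-1}\xi_i\eta_i\ne0$. The same count applies with $m_f+D(D+1)/2$ in place of $m_f$.

**Part 2.** The only products of distinct tokens in the normal equations are the $x_iy_i$. Let $K$ be the vectors that vanish at $x_1,\dots,x_n$, and let $K'$ be those that vanish at $y_{n+1},\dots,y_N$. These show that $(nD,N-n)$ is $0$-admissible. With reach $g+1$, or on paired prompts, $(0,0)$ is admissible. Apply Theorem 4.2(2). The last readout then forms the gradient or the solution from the normal equations.

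**Part 3.** Now let $I$ be the set of last positions of vectors in $K$, and let $J$ be the set of first positions of vectors in $K'$. Tokens are scalars, so

$$
|I|+|J|=\dim K+\dim K'\ge2N(D+1)-m_f-m_b.
$$

Suppose that $s\in I$ and $t\in J$ lie in the same example, with $s<t$ and witnesses $\xi,\eta$. One entry of the normal equations sums the products of these two coordinates over all examples. Its Hessian on $(\xi,\eta)$ is $\xi_s\eta_t\ne0$, a contradiction.

Within an example, therefore, every element of $J$ is at or before every element of $I$. Each example contributes at most $D+2$ to $|I|+|J|$, which gives $m_f+m_b\ge ND$.

For the upper bound, let $K$ be the vectors that change only labels, and let $K'=V$. A label is never multiplied by a later token, so $(ND,0)$ is $0$-admissible. ∎

## D. Missing details from Section 5

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. We use the Gaussian maximum entropy bound: a distribution on $\mathbb R^d$ with total variance $dv$ has entropy at most $\frac d2\log(2\pi ev)$.

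If $x_i$ is at position $a_i$, put $c_i=a_i+r^-$ and $\Sigma_i=\sigma_{c_i}$. Call $(x_{\le i},y_{<i})$ the *left data* and $(y_{\ge i},x_{>i})$ the *right data*. Since $r\le g$, Lemma B.1 at cut $c_i$ uses only right data in part 1 and only left data in part 2.

### D.1. Three lemmas

**Lemma D.1.** *The left and right data are conditionally independent given $\Sigma_i$.*

*Proof.* Fix the data. The map from the initial states to $\Sigma_i$ is block triangular in the layers. Given the lower blocks, block $\ell$ is affine in its own initial state. Its matrix is the product of the gates at positions $t\le c_i$ for a forward layer, and at positions $t>c_i$ for a backward layer.

Change variables one block at a time. The conditional density of $\Sigma_i$ given the data is

$$
\Big[\gamma(f_0)\prod_{\ell\text{ forward},\ t\le c_i}|\det G^\ell_t|^{-1}\Big]
\Big[\gamma(b_T)\prod_{\ell\text{ backward},\ t>c_i}|\det G^\ell_t|^{-1}\Big].\tag{8}
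$$

Here $\gamma$ denotes the Gaussian density of the initial states, and everything is evaluated on the unique run through $\Sigma_i$.

By Lemma B.1, the first bracket depends only on $\Sigma_i$ and the left data. The second depends only on $\Sigma_i$ and the right data. The two sets of data are independent, so the joint density factors in the same way. ∎

Define

$$
\bar x_i=\mathbb E[x_i\mid\Sigma_i],\qquad \bar y_i=\mathbb E[y_i\mid\Sigma_i],
$$

$$
v_i=\tfrac1D\,\mathbb E\big[\|x_i-\bar x_i\|^2\mid\Sigma_i\big],\qquad v'_i=\mathrm{Var}(y_i\mid\Sigma_i).
$$

**Lemma D.2.** $\sum_i\mathbb E[v_iv'_i]\le N\epsilon^2$.

*Proof.* Work in the Hilbert space of square-integrable $\mathbb R^D$-valued random variables, and set

$$
e_i=(x_i-\bar x_i)(y_i-\bar y_i).
$$

By Lemma D.1, $e_i$ has conditional mean zero given $\Sigma_i$ and the right data. It also has conditional mean zero given $\Sigma_i$ and the left data. So $e_i$ is orthogonal to every square-integrable function of either collection.

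By Lemma B.1, the output $z^L_T$ and each $e_j$ with $j>i$ are functions of $\Sigma_i$ and the right data. Hence the $e_i$ are mutually orthogonal, and all are orthogonal to the output.

In $\nabla\mathcal L(w)=\sum_j(x_jx_j^\top w-x_jy_j)$, every term except $x_iy_i$ depends on the data of one side only. Therefore

$$
\langle e_i,\ z^L_T-\nabla\mathcal L(w)\rangle=\langle e_i,x_iy_i\rangle=D\,\mathbb E[v_iv'_i]=\|e_i\|^2,
$$

where the last two equalities use Lemma D.1. Bessel's inequality gives

$$
D\sum_i\mathbb E[v_iv'_i]=\sum_i\|e_i\|^2\le\|z^L_T-\nabla\mathcal L(w)\|^2=ND\epsilon^2.\qquad∎
$$

**Lemma D.3.** $\sum_iI(x_i;\Sigma_i)\le C_f$ *and* $\sum_iI(y_i;\Sigma_i)\le C_b$.

*Proof.* By Lemma B.1, $\Sigma_i$ is a function of $(\sigma_T,y,x_{>i})$. Independence of the data and the chain rule give

$$
\sum_iI(x_i;\Sigma_i)\le\sum_iI(x_i;\sigma_T\mid y,x_{>i})=I(X;\sigma_T\mid y)=I(X;f_T\mid y,b_T).\tag{9}
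$$

The last step holds because $b_T$ is independent of the data.

We compute $h(f_T\mid X,y,b_T)$ by the chain rule over forward layers. Given $(X,y,b_T)$, the initial and final states of the forward layers below $\ell$ determine each other. They also determine all gates and updates of layer $\ell$. Conditioned on them, $s^\ell_T$ is an affine image of the independent Gaussian $s^\ell_0$, with matrix $G^\ell_T\cdots G^\ell_1$. Thus

$$
h(f_T\mid X,y,b_T)=\frac{m_f}2\log(2\pi e\delta^2)+\sum_{\ell\text{ forward}}\sum_t\mathbb E\log|\det G^\ell_t|.
$$

On the other hand, $h(f_T\mid y,b_T)\le\sum_j\frac12\log(2\pi eR_j^2)$. Subtracting bounds (9) by $C_f$.

For the labels, $\Sigma_i$ is a function of $(\sigma_0,X,y_{<i})$. The chain rule in increasing order gives

$$
\sum_iI(y_i;\Sigma_i)\le I(y;b_0\mid X,f_0).\tag{10}
$$

The same entropy calculation for the backward layers bounds (10) by $C_b$. ∎

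### D.2. Proof of Theorem 5.1

Apply the maximum entropy bound conditionally on $\Sigma_i$. This gives

$$
I(x_i;\Sigma_i)\ge-\tfrac D2\,\mathbb E\log v_i,\qquad I(y_i;\Sigma_i)\ge-\tfrac12\,\mathbb E\log v'_i.
$$

By Lemma D.3, Jensen's inequality and Lemma D.2,

$$
\frac{C_f}D+C_b\ge-\frac12\sum_i\mathbb E\log(v_iv'_i)\ge-\frac N2\log\Big(\frac1N\sum_i\mathbb E[v_iv'_i]\Big)\ge N\log\frac1\epsilon.
$$

For modular states, updates are translations of a finite group, so Lemma B.1 still holds. The density (8) becomes the probability mass function $\mathbf 1[f_0=0]\,\mathbf 1[b_T=0]$, which factors in the same way. Lemma D.2 is unchanged. The right sides of (9) and (10) are at most $m_fB\log2$ and $m_bB\log2$. The same calculation now gives (4). ∎

### D.3. Proof of Corollary 5.2

Put $\tau=\epsilon/\sqrt N$. Pass the raw tokens upward through the hidden vectors, which costs no state. Append a forward layer with identity gates that accumulates $(\delta/\tau)x_ix_i^\top$.

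Multiplied by $\tau/\delta$, its final state is $X^\top X+Z$. Here $Z$ has independent $\mathcal N(0,\tau^2)$ entries and is independent of $(X,y,\hat w)$. Each entry of $X^\top X+Z$ has second moment at most $N^2+2N+\tau^2\le(N+1)^2$. So the new layer adds at most $D^2\log((N+1)/\tau)$ to $C_f$.

Output $-(X^\top X+Z)\hat w$. Its mean squared distance from $\nabla\mathcal L(0)=-X^\top y$ is at most

$$
\epsilon^2ND+\tau^2DN=\epsilon^2ND(1+1/N).
$$

Theorem 5.1 gives

$$
C_f/D+C_b+D\log\frac{(N+1)\sqrt N}{\epsilon}\ge N\log\frac1\epsilon-\frac12,
$$

and the claim follows. ∎

### D.4. Proof of Theorem 5.3

**Carrying features forward.** Put $\rho=\theta/\epsilon$. The first layer has one register $s\in\mathbb R^D$. At token $x_i$ with $i\le n$, it applies

$$
s\leftarrow\theta s+\rho^ix_i.
$$

At other tokens, it leaves $s$ unchanged. Let $\tilde s_0$ be the initial state, and let $\tilde s_i$ be $\rho^{-i}$ times the state after $x_i$. Then $\tilde s_i=\epsilon\tilde s_{i-1}+x_i$. By induction, each coordinate of $\tilde s_i$ is centered and has variance at most $\min\{(1-\epsilon^2)^{-1},\,i+1\}$.

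At token $y_i$ with $i\le n$, the layer reads $\hat x_i=(1-\epsilon^2)\tilde s_i$. Each coordinate of $\hat x_i$ has variance at most one. Moreover,

$$
\hat x_i-x_i=\epsilon(1-\epsilon^2)\tilde s_{i-1}-\epsilon^2x_i
$$

has coordinate variance at most $\epsilon^2(1-\epsilon^2)+\epsilon^4=\epsilon^2$.

**Carrying labels backward.** The second layer applies the same rule to $y_N,\dots,y_{n+1}$, in that order, with one scalar register. At token $x_i$ with $i>n$, it reads an estimate $\hat y_i$ with variance at most one and mean squared error at most $\epsilon^2$.

**Accumulating.** The third layer is forward, with identity gates and $D^2+D$ coordinates. It accumulates $X^\top X$ and

$$
\sum_{i\le n}\hat x_iy_i+\sum_{i>n}x_i\hat y_i.\tag{11}
$$

It outputs the first accumulator times $w$, minus the second.

The factors $y_i$ with $i\le n$ and $x_i$ with $i>n$ are centered. They are independent of one another, and of all the estimates and estimation errors. So the terms of (11) are mutually orthogonal, and so are their errors. Including the initial noise of the accumulators, the mean squared error is at most

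$$
ND\epsilon^2+D\delta^2(1+\|w\|^2)\le(N+1)D\epsilon^2.
$$

**Counting the cost.** The forgetting terms are as stated. Put $\kappa=\log((N+1)/\delta)$. The memory terms are bounded as follows.

- Each coordinate of the forward register contributes at most $n\log\rho+\kappa$.
- The backward register contributes at most $(N-n)\log\rho+\kappa$.
- Each accumulator coordinate has second moment at most $(N+1)^2$, so it contributes at most $\kappa$.

Since $\log\rho+\log(1/\theta)=\log(1/\epsilon)$, we obtain $C_f/D+C_b\le N\log(1/\epsilon)+(D+3)\kappa$. ∎
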